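# Recovering the Solution of a Regularized Approximate Linear Program from Noisy Samples: A Square-Root Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Taylor and Parr proposed LS-RALP, which averages the noisy constraints of an $L_1$-regularized approximate linear program (RALP) over nearby samples. They argued that its solution approaches the one RALP would return with exact expectations. We study how quickly any method can approach that solution. Consider $n$ uniform samples from $[0,1]^d$, a fixed dictionary of smooth features, and a model with $\beta$ derivatives, so that the constraints can be estimated to accuracy $\epsilon_n=(\log n/n)^{\beta/(2\beta+d)}$. For uniform state-relevance weights, we give an example in which no method converges on all smooth models. With slightly randomized weights, LS-RALP converges at rate $\sqrt{\epsilon_n}$, using local polynomials when $\beta>1$.

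Our main result is that this exponent is the best one valid for all dictionaries, at every $\beta$. The lower bound covers every estimator and every choice of weights made without seeing the sampled outcomes. For $\beta<2$, two features force worst-case error of order $\sqrt{\epsilon_n}$. For $\beta\ge2$, $2m$ features force error of order $\epsilon_n^{(1+\alpha)/2}$ whenever $(1-2/\beta)^m<\alpha<1$.

## 1 Introduction

Approximate linear programming [5] computes a value function for a large Markov decision process (MDP) by imposing the Bellman inequalities on a linear combination of features. Petrik et al. [10] added an $L_1$ constraint, obtaining RALP, which selects features as it weights them. Each constraint of RALP contains an expectation, however, and a recorded transition supplies only one draw.

Taylor and Parr [12] addressed this by smoothing the constraints. Their convergence theorem states that, for continuously differentiable models and uniform sampling, the LS-RALP solution approaches that of the *Sampled RALP*, which uses exact expectations at the same states. The proof concerns the constraints. It gives no rate and does not examine how the solution responds to errors in them. One might expect the solution to be about as accurate as the constraints, at least for very smooth models and objectives that avoid ties.

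We show that this expectation fails. Ties can defeat every estimator. Randomizing the objective restores convergence, but the worst-case error is the square root of the constraint error when $\beta<2$. For any larger $\beta$, the exponent comes arbitrarily close to one half once there are enough features. The construction chains small groups of constraints, each of which magnifies a perturbation received from the next.

More precisely, on the classes we consider, the optimal error is the geometric mean of the constraint error and the permitted approximation error of the dictionary. The upper and lower bounds agree up to constants. In the setting of [12], where $\beta=1$, recovering the RALP solution to accuracy $x$ can require on the order of $x^{-(2d+4)}$ samples. Estimating the optimal value function itself takes only $x^{-(d+2)}$. Both counts ignore logarithms.

Section 2 fixes notation. Section 3 reviews LS-RALP and exhibits the difficulty caused by ties. Section 4 proves the upper bound for randomized weights, and Section 5 proves the main lower bound. Section 6 shows that, in one dimension, the number of features in such a lower bound must grow with $\beta$. Section 7 discusses limitations.

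## 2 Framework and Notation

The state space is $\mathcal S=[0,1]^d$, the action set $\mathcal A$ is finite, and the discount is $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. Rewards lie in $[-1,1]$ and have mean $R(s,a)$. Next states have density $p(s'|s,a)$, and $P_aV(s)=\int p(s'|s,a)V(s')\,ds'$. The optimal value function is $V^*$.

The data are $n$ independent *one-step samples* $\sigma_i=(s_i,a_i,r_i,s_i')$, with $(s_i,a_i)$ uniform. An *estimator* is any procedure that maps the data and the parameters of the linear program to an integrable function $\hat V$. The norm $\|V\|_1$ of a function is taken with respect to Lebesgue measure.

A *dictionary* $\Phi=(1,\phi)$ consists of $K$ linearly independent, infinitely differentiable features, the first of which is constant. We write $w=(w_0,u)$ and $\Phi w=w_0+\phi^Tu$. Regularization requires $\|u\|_1\le\psi$ for a fixed $\psi>0$.

For $\beta>0$, let $k=\lceil\beta\rceil-1$. The $C^\beta$ norm of a function is the largest among the suprema of its partial derivatives up to order $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. An MDP is *$\beta$-smooth* if every $R(\cdot,a)$ and $p(s'|\cdot,a)$ has $C^\beta$ norm at most 2. Put

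$$\epsilon_n=(\log n/n)^{\beta/(2\beta+d)}.$$

For $\alpha\in[0,1)$, let $\mathcal M_n(\beta,\alpha)$ be the set of $\beta$-smooth MDPs satisfying

$$\min_{w:\,\|u\|_1\le\psi}\|\Phi w-V^*\|_\infty\le H\epsilon_n^\alpha .$$

For $\alpha=0$ this condition is vacuous.

The objective of the linear program uses a probability distribution $\rho$ on $\mathcal S$, the *state-relevance weights*. A rule for choosing $\rho$ is *admissible* if it uses only the pairs $(s_i,a_i)$ and independent randomness. This includes every fixed distribution and the empirical distribution of the sampled states.

Constants $c,C>0$ may depend on all fixed parameters, including the dictionary. They never depend on $n$, on $\rho$, or on the MDP.

## 3 Locally Smoothed RALP

Subsection 3.1 describes the two linear programs being compared. Subsection 3.2 shows that accurate constraints need not produce an accurate solution.

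### 3.1 LS-RALP Background

The Sampled RALP is

$$
\begin{aligned}
\min_w\quad&\int\Phi w\,d\rho\\
\text{s.t.}\quad&R(s_i,a_i)+\gamma P_{a_i}\Phi(s_i)w\le\Phi(s_i)w\qquad(i=1,\dots,n),\\
&\|u\|_1\le\psi .
\end{aligned}\tag{1}
$$

We denote a solution by $\bar V=\Phi\bar w$.

LS-RALP replaces the left side of constraint $i$ by $\sum_l k(\sigma_i,\sigma_l)\,(r_l+\gamma\Phi(s_l')w)$, where the smoothing weights sum to one. Let $\epsilon_s$ be the largest change this causes, over all $i$ and all $w$ with $\|u\|_1\le\psi$.

It is useful to eliminate the constant weight. With $\mu=\int\phi\,d\rho$, program (1) minimizes $G(u)+\mu^Tu$ over $\|u\|_1\le\psi$ and sets $w_0=G(u)$, where

$$G(u)=H\max_i\big[R(s_i,a_i)+(\gamma P_{a_i}\phi(s_i)-\phi(s_i))^Tu\big].\tag{2}$$

This function is convex and $C$-Lipschitz. LS-RALP has the same form, with a convex function $\hat G$ satisfying $|\hat G-G|\le H\epsilon_s$.

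Our upper bounds use the following smoother. Cut $\mathcal S$ into cubes of side $b=1/\lceil\epsilon_n^{-1/\beta}\rceil$. For each cube and action, fit a polynomial of degree less than $\beta$ by least squares. For $\beta\le1$ this is a local average, as in [12]. For $\beta>1$ some smoothing weights may be negative. Its accuracy is classical [11].

**Observation 3.1** *There is an event $E_0$, determined by the pairs $(s_i,a_i)$ and of probability at least $1-Cn^{-2}$, with the following property. For a bounded response whose conditional mean has bounded $C^\beta$ norm, the sup-norm error $Z$ of the fit satisfies $\mathbb E[Z^2\mathbf 1_{E_0}]\le C\epsilon_n^2$. Moreover, $\mathbb E\,\epsilon_s^2\le C\epsilon_n^2$.*

To see this, note that each cube and action expects on the order of $\log n/\epsilon_n^2$ samples. Let $E_0$ be the event that each receives at least half its expected number and that each empirical Gram matrix of rescaled monomials has least eigenvalue at least $c$. The Chernoff and Hoeffding inequalities give the stated probability.

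On $E_0$, a coefficient fitted from $N$ responses weights each by $O(1/N)$. Taylor's theorem bounds the bias by $O(b^\beta)$. Hoeffding's inequality and a union bound give root mean square $O(\sqrt{\log n/(nb^d)})$ for the largest random error. Off $E_0$, the fitted values at the samples are an orthogonal projection of the responses, so they are $O(\sqrt n)$. Applying these bounds to $r$ and $\phi(s')$ bounds $\epsilon_s$. ∎

For comparison, suppose $\beta\le1$. On $E_0$, local averaging of $r+\gamma V(s')$, followed by a maximum over actions, is a $\gamma$-contraction, as in Ormoneit and Sen [9]. By Observation 3.1 it moves $V^*$ by $O(\epsilon_n)$. Its fixed point therefore estimates $V^*$ at rate $\epsilon_n$.

### 3.2 LS-RALP Weaknesses

The step from convergence of constraints to convergence of solutions needs an additional hypothesis.

**Proposition 3.2** *Let $d=1$ and let $\rho$ be uniform. For any $\gamma$ and $\psi$, there are a two-feature dictionary and a family of infinitely differentiable one-action MDPs with the following property. For every estimator, some member of the family satisfies*

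$$\limsup_{n\to\infty}\ \Pr\big(\bar V\text{ is unique and }\|\hat V-\bar V\|_1\ge c\big)\ge\tfrac12 .$$

Choose a smooth $g\not\equiv0$ with $|g|\le1$ and $\int g=0$ that vanishes on $[1/4,3/4]$. Let $\phi=g/(1000\psi)$. For $\theta\in[3/8,5/8]$, let rewards be $\pm1$ with mean $-(s-\theta)^2/2$, and let

$$p(s'|s)=1+(s-\theta)^3g(s').$$

Write $x_i=s_i-\theta$ and $q_0=\gamma\int g\phi$, so that $0<\psi q_0\le10^{-3}$. Since $\mu=0$, program (1) minimizes

$$\max_i\big[-x_i^2/2+u\,(q_0x_i^3-\phi(s_i))\big]\quad\text{over }|u|\le\psi .$$

Terms with $s_i\notin[1/4,3/4]$ are below $-1/200$. The other terms equal $-x_i^2(1/2-uq_0x_i)$.

With probability tending to one, the two smallest values of $|x_i|$ are below $n^{-1/2}$ and have ratio at least $1+n^{-1/2}$. The nearest sample, at $x_*$, then attains the maximum for every $u$. The unique solution is $u=-\psi\operatorname{sign}(x_*)$.

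Now draw $\theta$ uniformly and condition on the sampled states. With probability tending to one, all gaps between them are shorter than $n^{-2/3}$, and the gap containing $\theta$ lies in $[3/8,5/8]$. Reflecting $\theta$ in the midpoint of that gap preserves its conditional law and reverses the sign of $x_*$. The two laws of the outcomes have Kullback–Leibler divergence at most $Cn\cdot n^{-4/3}\to0$. No procedure therefore identifies the sign with probability above $1/2+o(1)$.

The coefficient of $\phi$ extends to a bounded linear functional on $L_1$, so an estimate within a small constant of $\bar V$ would identify the sign. The reverse Fatou lemma now supplies a single $\theta$ as claimed. ∎

These MDPs meet the hypotheses of the convergence theorem in [12]. Its conclusion thus fails for any rule for choosing the smoother and bandwidth that is fixed before the MDP, including cross-validation. The cause is a tie: when all constraints are present, every $u$ is optimal.

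Earlier work suggests that little should be lost once ties are removed. For a fixed finite linear program with a noisy right-hand side, the solution set moves at the rate of the noise under mild conditions [7, 8]. The minimizer of a strongly convex regression function with $\beta\ge2$ derivatives can be estimated at rate $\epsilon_n^{1-1/\beta}$, up to logarithms [1], and this exponent tends to one. The following sections show that RALP behaves differently.

## 4 Randomized State-Relevance Weights

We remove ties by perturbing $\rho$. Let $\bar\phi$ and $\Gamma$ be the mean and covariance of $\phi$ under the uniform distribution. Let $\rho_\mu$ have density

$$1+(\mu-\bar\phi)^T\Gamma^{-1}(\phi(s)-\bar\phi),$$

so that $\int\phi\,d\rho_\mu=\mu$. Fix a cube $Q$ around $\bar\phi$ small enough that these densities are at least $1/2$ for $\mu\in Q$. Draw $\mu$ uniformly from $Q$, and use $\rho_\mu$ in both programs.

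The next lemma is a form of the stability theorem of Chazal, Cohen-Steiner and Mérigot [4, Theorem III.5] for gradients of convex functions.

**Lemma 4.1** *Let $G$ and $\tilde G$ be continuous on $\{\|u\|_1\le\psi\}$, with $|G-\tilde G|\le e$. Suppose that all minimizers $u(\mu)$ of $G+\mu^Tu$ and $\tilde u(\mu)$ of $\tilde G+\mu^Tu$, for $\mu\in Q$, lie in one set of diameter $D$. Then $\mathbb E_\mu\|u-\tilde u\|_2^2\le CeD$.*

The optimal values $f(\mu)$ and $\tilde f(\mu)$ are concave and differ by at most $e$. Minimizers are supergradients, so for almost every $\mu$ they are unique and equal the gradients. Restrict $g=f-\tilde f$ to an axis-parallel segment of $Q$. Its derivative is bounded by $D$ and has total variation at most $2D$. Hence

$$\int(g')^2=[gg']-\int g\,dg'\le4eD .$$

Averaging over segments and summing over coordinates proves the lemma. ∎

**Theorem 4.2** *Use the weights $\rho_\mu$ and the smoother of Subsection 3.1. For every dictionary and every MDP in $\mathcal M_n(\beta,\alpha)$, the LS-RALP solution satisfies*

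$$\mathbb E\|\hat V-\bar V\|_\infty^2\le C\epsilon_n^{1+\alpha}.$$

Let $V^\circ$ be the best regularized approximation of $V^*$, with error $\eta\le H\epsilon_n^\alpha$, and put $\eta'=2\eta+\epsilon_s$. We first show that the solutions of both programs stay within $C\eta'$ of $V^\circ$.

Cut $\mathcal S$ into cubes of a small constant diameter $r$. Let $E$ be the event that each cube contains a sample whose action is optimal at its state. Then $\Pr(E^c)\le Ce^{-cn}$.

Let $V$ solve either program for some $\mu\in Q$. Set $f=V-V^\circ$ and $M=\max(0,-\min f)$. The function $V^\circ+H\eta'$ is feasible for both programs, so

$$\|f+M\|_1\le2\int(f+M)\,d\rho_\mu\le2(H\eta'+M).$$

By equivalence of norms on the span, both $\|f\|_\infty$ and the Lipschitz constant of $f$ are at most $C(\eta'+M)$.

Suppose that $E$ holds and $M>0$. Take a sample with an optimal action within distance $r$ of a minimizer of $f$. Its constraint gives

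$$-\gamma M-\eta'\le f(s_i)\le-M+Cr(\eta'+M).$$

For small enough $r$ this implies $M\le C\eta'$. Thus $\|f\|_\infty\le C\eta'$ on $E$.

Lemma 4.1 now gives $\mathbb E_\mu\|\hat u-\bar u\|_2^2\le C\epsilon_s(\eta+\epsilon_s)$ on $E$. Off $E$, the difference is at most $2\psi$. In either case, (2) gives $|\hat w_0-\bar w_0|\le H\epsilon_s+C\|\hat u-\bar u\|_2$. Observation 3.1 completes the proof. ∎

For arbitrary convex functions, the exponent in Lemma 4.1 is known to be sharp, as one sees by comparing a parabola with an inscribed polygon. Our two-feature lower bound is a statistical version of that example. The main difficulty is to retain the loss when the constraints must be very smooth. For this we borrow the idea of repeated folding, found in deformed products of polytopes [2], polyhedral approximations of the disk [3], and sawtooth approximations of $x^2$ [14]. Hiding a bump among many possible sites is a standard device in nonparametric lower bounds [13].

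## 5 Lower Bound Proof

This section shows that neither a better estimator nor a different admissible choice of $\rho$ improves on Theorem 4.2.

**Theorem 5.1** *Fix $d,m\ge1$, $\gamma\in(0,1)$, $\psi>0$, $\beta>0$ and $\alpha\in[0,1)$. Suppose that*

$$\beta<2\qquad\text{or}\qquad\alpha>(1-2/\beta)^m .$$

*There is a dictionary of $2m$ features, and for each sufficiently large $n$ a distribution on $\mathcal M_n(\beta,\alpha)$, with the following property. Draw the MDP from this distribution. For every admissible rule for $\rho$ and every estimator, with probability at least $1/10$, every solution $\bar V$ of (1) satisfies*

$$\|\hat V-\bar V\|_1\ge c\,\epsilon_n^{(1+\alpha)/2}.$$

The idea is as follows. With features $1$ and $t$, the program finds a line lying above the reward. If the reward is a parabola of curvature $\eta$, a narrow bump of height $\epsilon$ near the point of tangency tilts the line by about $\sqrt{\eta\epsilon}$. The bump must be narrower than $\sqrt{\epsilon/\eta}$, so high smoothness forces $\eta$ to be small. We recover the lost factor by passing the tilt through $m-1$ further parabolas of increasing curvature.

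### 5.1 The MDPs

**Features.** Let $T=4m/\gamma$. Cut $\mathcal S$ along its first coordinate into $2m$ equal slabs, labeled $(j,\omega)$ with $1\le j\le m$ and $\omega=\pm1$. We call $j$ the *level*. On each slab, rescale the first coordinate to $t\in[-T,T]$.

Let $\chi$ be a smooth even function with values in $[0,1]$, equal to one on $[-T+1,T-1]$ and zero near $\pm T$. For $z,y\in\mathbb R^m$, put $y_{m+1}=0$ and $\bar z=\frac1m\sum_jz_j$. On slab $(j,\omega)$ define

$$W_{z,y}=\chi(t)\,(z_j-ty_j-\omega y_{j+1})+(1-\chi(t))\,\bar z .$$

These functions form a $2m$-dimensional space of smooth functions containing the constants. Let $\Phi$ be any basis beginning with $1$. By symmetry, $\int W_{z,y}=\bar z$.

**Transitions and objective.** All actions behave alike, and the next state is uniform and independent of everything else. For $V$ in the span, write $W=V-\gamma\int V$. This is a bijection of the span that changes only the constant weight.

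The sample constraints of (1) become $W(s_i)\ge R(s_i)$. The objective, multiplied by $1-\gamma$, becomes

$$(1-\gamma)\int W\,d\rho+\gamma\bar z=\sum_j(\lambda_jz_j-\mu_jy_j),\tag{3}$$

which defines $\lambda_j$ and $\mu_j$.

Let $\rho_j$ be $(1-\gamma)$ times the integral of $\chi$ over level $j$ with respect to $\rho$. Then $\lambda_j\ge\gamma/m+\rho_j$ and $|\mu_j|\le T\rho_j+1$. For every $\rho$, therefore,

$$\sum_j\lambda_j=1,\qquad\lambda_j\ge\frac4T,\qquad|\mu_j|+1\le(T-2)\lambda_j .\tag{4}$$

**Scales.** Choose $\alpha=\alpha_1<\dots<\alpha_{m+1}=1$ with $\alpha_j>(1-2/\beta)\alpha_{j+1}$. If $\beta<2$, any increasing sequence will do. Otherwise take $\alpha_j=\alpha^{(m+1-j)/m}$.

Let $\delta=1/(80m)$ and $\kappa=1/\delta-1$. For a small constant $c_0$, set

$$\eta_j=c_0\epsilon_n^{\alpha_j},\qquad\eta_*=\eta_{m+1}=c_0\epsilon_n,\qquad h=\epsilon_n^{1/\beta},$$

$$\Delta_j^2=\frac{4T\eta_{j+1}}{\delta\eta_j}\quad(j<m),\qquad\Delta_m^2=\frac{2\eta_*}{\eta_m}.$$

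The $\Delta_j$ do not depend on $c_0$, and they tend to zero. The inequalities between the $\alpha_j$ give, for large $n$,

$$\eta_j\Delta_j^{2-\beta}\to0,\qquad N:=\Big\lfloor\frac{\Delta_m}{16h}\Big\rfloor\ge n^{c_1},\tag{5}$$

where $c_1>0$ does not depend on $c_0$.

**Rewards.** Each level receives a randomly shifted grid of *nodes*. For $j<m$ these are $t_{j,k}=o_j+k\Delta_j$, $k\in\mathbb Z$. For level $m$ they are $t_{m,k}=o_m+3k\Delta_m$. The offsets $o_j$ are independent and uniform over one grid spacing.

Fix a smooth 2-periodic function $q$ with $q(x)\ge\operatorname{dist}(x,2\mathbb Z)^2$, and with equality when that distance is at most $1/2$. For $j<m$, take any $k$ with $(-1)^k=\omega$ and define

$$r_{j,\omega}(t)=-\frac{\eta_j}2\Big[t^2+\kappa\Delta_j^2\,q\Big(\frac{t-t_{j,k}}{\Delta_j}\Big)\Big].$$

Let $r_{m,\omega}(t)=-\eta_mt^2/2$. The base reward on slab $(j,\omega)$ is $\chi r_{j,\omega}-(1-\chi)\eta_1$.

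We then add bumps to slab $(m,+1)$. Let $B:\mathbb R^d\to[0,1]$ be smooth, supported in $(-1,1)^d$, and equal to one on $[-1/2,1/2]^d$. The bump centered at $\tau$ is

$$\eta_*B\big((t-\tau,\ s_2-\tfrac12,\ \dots,\ s_d-\tfrac12)/h\big),$$

where $s_2,\dots,s_d$ are the remaining state coordinates. Each node with $|t_{m,k}|\le T-3/2$ independently receives a bump with probability $1/2$. Its center is uniform among the $N$ sites $t_{m,k}+2hl$, $1\le l\le N$. Bumps at different sites have disjoint supports.

The sum of the base reward and the bumps is $R$. Observed rewards are $\pm1$ with this mean.

By (5), the $C^\beta$ norm of $R$ is $O(c_0)+o(1)$. Also $|R|=O(\eta_1)$, so the zero function approximates $V^*$ within $O(Hc_0\epsilon_n^\alpha)$. For small $c_0$ and large $n$, every MDP drawn belongs to $\mathcal M_n(\beta,\alpha)$ and has $|R|\le1/2$.

### 5.2 An Idealized Program

We first solve a simpler program exactly. It minimizes (3) subject to the following constraints, for all $t\in\mathbb R$ and $k\in\mathbb Z$:

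$$
\begin{aligned}
z_j&\ge ty_j+(-1)^ky_{j+1}-\tfrac{\eta_j}2\big[t^2+\kappa(t-t_{j,k})^2\big]\qquad(j<m),\\
z_m&\ge ty_m-\tfrac{\eta_m}2t^2+\eta_*\mathbf 1\{t\text{ is a bump center}\}.
\end{aligned}\tag{6}
$$

Maximizing over $t$ and $k$ turns these into $z_j\ge G_j$. For $j<m$, with $v=y_j/\eta_j$,

$$G_j(y_j,y_{j+1})=\frac{\eta_jv^2}2+\max_k\Big[-\frac{(1-\delta)\eta_j}2(v-t_{j,k})^2+(-1)^ky_{j+1}\Big].\tag{7}$$

Branch $k$ is attained at the *contact point* $t=t_{j,k}+\delta(v-t_{j,k})$.

For the last level, with $v=y_m/\eta_m$,

$$G_m(y_m)=\frac{\eta_m}2\Big[v^2+\max\Big(0,\ \max_\tau\big(\Delta_m^2-(v-\tau)^2\big)\Big)\Big].\tag{8}$$

Here $\tau$ ranges over the bump centers. The contact points are $t=v$ for the zero branch and $t=\tau$ for the others.

**Lemma 5.2** *Fix $\rho$. With probability at least $3/10$ over the offsets, there are a node $t^\dagger$ of level $m$ and a number $y^0$, determined by $\rho$ and the offsets, for which the idealized program has an optimal solution $(z^*,y^*)$ with*

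- *$y_1^*=y^0$ if $t^\dagger$ has no bump;*
- *$|y_1^*-y^0|\ge c\sqrt{\eta_1\eta_*}$ if it has one, at any of its sites.*

We eliminate the variables in order. Define $F_1(y)=-\mu_1y$ and

$$F_{j+1}(y')=\min_y\big[F_j(y)+\lambda_jG_j(y,y')\big]-\mu_{j+1}y'.$$

Each $F_j$ is convex and $(|\mu_j|+1)$-Lipschitz, and it depends only on $\rho,o_1,\dots,o_{j-1}$. Let

$$f_j(v)=\frac{F_j(\eta_jv)}{\lambda_j\eta_j},$$

and let $v_j^\circ$ minimize $f_j(v)+v^2/2$. By (4), $|v_j^\circ|\le T-2$.

Call the offsets *good* if both of the following hold:

- For each $j<m$, the point $v_j^\circ$ is at least $4\delta\Delta_j$ from every node of level $j$.
- The distance from $v_m^\circ$ to its nearest node $t^\dagger$ lies in $[\Delta_m/4,3\Delta_m/4]$.

Since $v_j^\circ$ is determined before $o_j$ is drawn, this has probability $(1-8\delta)^{m-1}/3\ge3/10$. Assume from now on that the offsets are good.

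*Levels below $m$.* We prove by induction that $f_j$ is quadratic on $[-T,T]$, with $0\le f_j''\le\delta$. This holds for the linear function $f_1$.

Suppose it holds at level $j<m$. Let $t_{j,k}<v_j^\circ<t_{j,k+1}$, and let $M$ be the midpoint of these nodes. For $|y'|\le T\eta_{j+1}$, consider

$$v=M+\frac{2(-1)^k\,y'}{(1-\delta)\eta_j\Delta_j}.\tag{9}$$

The definition of $\Delta_j$ gives $|v-M|\le\delta\Delta_j$. Thus $t_{j,k}$ and $t_{j,k+1}$ are the unique nodes of their respective parities nearest to $v$. Equation (9) makes their branches in (7) equal, so exactly these two attain the maximum.

After dividing $F_j+\lambda_jG_j$ by $\lambda_j\eta_j$, the derivatives in $v$ along the two branches are

$$f_j'(v)+v-(1-\delta)(v-t_{j,k})\quad\text{and}\quad f_j'(v)+v+(1-\delta)(t_{j,k+1}-v).$$

They have opposite signs, because

$$|f_j'(v)+v|\le(1+\delta)|v-v_j^\circ|\le(1+\delta)(\tfrac12-3\delta)\Delta_j<(1-\delta)(\tfrac12-\delta)\Delta_j .$$

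By convexity, $y=\eta_jv$ attains the minimum defining $F_{j+1}(y')$. It satisfies $|y|\le T\eta_j$. It is also an affine function of $y'$, with slope at least $2/\Delta_j$ in absolute value.

Substituting (9) shows that $f_{j+1}$ is quadratic on $[-T,T]$. Using (4),

$$f_{j+1}''=\frac{\lambda_j}{\lambda_{j+1}}\cdot\frac{\delta\,(f_j''+\delta)}{T(1-\delta)^2}\le\frac{\delta^2}{2(1-\delta)^2}\le\delta .$$

This completes the induction.

*The last level.* It remains to minimize $F_m+\lambda_mG_m$. Bumps belonging to other nodes do not affect (8) when $|v-t^\dagger|\le3\Delta_m/2$. If $t^\dagger$ has no bump, $v=v_m^\circ$ is therefore optimal.

If it has a bump at $\tau$, then $|v_m^\circ-\tau|\in[\Delta_m/8,7\Delta_m/8]$. Suppose $v_m^\circ>\tau$, the other case being symmetric. At $v=\tau+\Delta_m$, two branches of (8) meet. The corresponding normalized derivatives are

$$f_m'(v)+v>0\qquad\text{and}\qquad f_m'(v)+\tau\le\tau-v_m^\circ+\delta\Delta_m<0 .$$

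Hence this $v$ is optimal, and the bump moves $y_m$ by at least $\eta_m\Delta_m/8$.

Substituting back through (9) produces an optimal $y^*$, and we take $z_j^*=G_j$. The bump moves $y_1^*$ by at least

$$\frac{\eta_m\Delta_m}8\prod_{j<m}\frac2{\Delta_j}\ \ge\ c\sqrt{\eta_m\eta_*}\,\sqrt{\frac{\eta_1}{\eta_m}}\ =\ c\sqrt{\eta_1\eta_*}.\qquad∎$$

### 5.3 Returning to the Sampled Program

Cut $\mathcal S$ into congruent boxes whose first side is of order $h\epsilon_n$ and whose other sides lie between $h/8$ and $h/4$. Each box expects on the order of $nh^d\epsilon_n=\log n/\epsilon_n$ samples. Call the sampled states *regular* if every box contains at least one sample and at most twice its expected number. By the Chernoff bound, this has probability $1-o(1)$.

**Lemma 5.3** *Suppose the sampled states are regular and the offsets are good. Then every solution of (1), written as $\bar W=W_{\bar z,\bar y}$, satisfies $|\bar y_1-y_1^*|=o(\sqrt{\eta_1\eta_*})$, uniformly in $\rho$ and the MDP.*

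Write $W^*=W_{z^*,y^*}$, and let

$$\xi=C\,(\eta_*h/\Delta_m+h\epsilon_n)$$

with $C$ sufficiently large. By (5), $\xi=o(\eta_*)$.

*The idealized solution is nearly feasible.* Constraints (6) and the choice of $q$ give

$$z_j^*-ty_j^*-\omega y_{j+1}^*\ge r_{j,\omega}(t).$$

Taking $t=0$ in (6), with a neighboring node for which $(-1)^ky_{j+1}^*\ge0$, gives $z_j^*\ge-\eta_1$ for every $j$. Hence $W^*$ dominates the base reward everywhere.

On the support of a bump we have $|t-\tau|\le h$. The function $x\mapsto\max(0,\Delta_m^2-x^2)$ is $2\Delta_m$-Lipschitz, so (8) gives $R-W^*\le\eta_m\Delta_mh\le\xi$ there.

The weights of $W^*$ are $O(\eta_1)$ and satisfy the $L_1$ constraint when $c_0$ is small. Thus $W^*+\xi$ is feasible for (1).

*The sampled solution nearly satisfies the relevant constraints.* The $L_1$ constraint makes $\bar W$ $C$-Lipschitz. The functions $r_{j,\omega}$ are also $C$-Lipschitz. For $|t|\le T-5/4$, use a sample in the box containing the point with coordinate $t$ and all other coordinates $1/2$. Its constraint gives, on slab $(j,\omega)$,

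$$\bar W(t)\ge r_{j,\omega}(t)+\eta_*\mathbf 1\{t\text{ is a bump center on this slab}\}-\xi .\tag{10}$$

*A dual certificate.* Near $y^*$, each $G_j$ is a maximum of at most two smooth branches. The gradient of a branch is the coefficient vector of constraint (6) at its contact point.

Since $y^*$ minimizes $\sum_j(\lambda_jG_j-\mu_jy_j)$, zero belongs to the subdifferential of this sum. There is therefore a probability measure $\nu$ on the active contact points, with mass $\lambda_j$ on level $j$, such that $\int W\,d\nu$ equals the objective (3) for every $W$ in the span. A contact point of branch $k$ is placed on the slab with $\omega=(-1)^k$. Those of level $m$ are placed on slab $(m,+1)$. All satisfy $|t|\le T-2+o(1)$.

Let $\pi$ be the mass of the level-one contact points that are not bump centers. If $m\ge2$, then $\pi=\lambda_1$. If $m=1$ and $t^\dagger$ has no bump, then $\pi=1$. If $m=1$ and it has a bump, the contact points are $\tau$ and $\tau\pm\Delta_1$, with mean $v_1^\circ$, so $\pi\ge1/8$. In every case $\pi\ge c$.

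Shift the points counted by $\pi$ through $\zeta=\pm\sqrt{\xi/\eta_1}$, and call the resulting measure $\nu_\zeta$. Since $\zeta=o(\Delta_1)$, each stays in the region where $r_{1,\omega}$ is exactly quadratic. That quadratic is tangent to $W^*$ and has curvature at most $\eta_1/\delta$.

Let $D=\bar W-W^*$. Optimality of $\bar W$ gives $\int D\,d\nu\le\xi$. Together with (10), this yields

$$-\xi-\frac{\eta_1\zeta^2}{2\delta}\le\int D\,d\nu_\zeta=\int D\,d\nu-\pi\zeta(\bar y_1-y_1^*)\le\xi-\pi\zeta(\bar y_1-y_1^*).$$

Using both signs of $\zeta$ gives $|\bar y_1-y_1^*|\le C\sqrt{\eta_1\xi}=o(\sqrt{\eta_1\eta_*})$. ∎

### 5.4 The Bump Cannot Be Detected

We now finish the proof of Theorem 5.1. Condition on regular sampled states and on $\rho$. By admissibility, this leaves the distribution of the MDP unchanged. Condition further on good offsets and on the bumps at all nodes other than $t^\dagger$.

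Let $\mathbb P_0$ be the law of the observed rewards when $t^\dagger$ has no bump, and let $R_0$ be the corresponding mean reward. Let $L_l$ be the likelihood ratio when the bump $B_l$ at site $l$ is added. For rewards in $\{-1,1\}$,

$$\mathbb E_0[L_lL_{l'}]=\prod_i\Big(1+\frac{B_l(s_i)B_{l'}(s_i)}{1-R_0(s_i)^2}\Big).$$

This equals one when $l\ne l'$. When $l=l'$, regularity bounds it by $\exp(Cnh^d\eta_*^2)=n^{Cc_0^2}$, with $C$ independent of $c_0$. The mixture $\mathbb P_1$ over the $N$ sites therefore satisfies

$$\chi^2(\mathbb P_1,\mathbb P_0)\le n^{Cc_0^2}/N\to0$$

by (5), provided $c_0$ is small. The next states carry no information. Every test for the presence of the bump thus errs with probability at least $1/2-o(1)$.

The coordinate $y_1$ is a linear functional on the span that vanishes on constants. Extend it to a bounded linear functional $Y$ on $L_1$. Declare a bump present when $|Y(\hat V)-y^0|$ exceeds half the separation in Lemma 5.2. By Lemma 5.3, this test is correct whenever $\hat V$ is within a sufficiently small multiple of $\sqrt{\eta_1\eta_*}$ of some solution of (1).

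The estimator consequently misses every solution by that distance with probability at least $\frac3{10}\cdot\frac12-o(1)\ge\frac1{10}$. Finally, $\sqrt{\eta_1\eta_*}=c_0\epsilon_n^{(1+\alpha)/2}$. ∎

Because $Y$ vanishes on constants, the bound also holds if the estimate may be shifted by the best constant afterward.

## 6 Small Dictionaries

To approach the exponent one half, Theorem 5.1 uses more features as $\beta$ grows. In one dimension this is necessary.

**Proposition 6.1** *Let $d=1$ and $\beta>2K$, and draw $\rho$ as in Section 4. For every dictionary of $K$ features, some estimator satisfies*

$$\mathbb E\|\hat V-\bar V\|_\infty\le C\epsilon_n^{1-2K/\beta}$$

*on all $\beta$-smooth MDPs.*

Consider programs of the form (2) in which the maximum ranges over all states and actions. Suppose the data $(R,\gamma P_a\phi-\phi)$ are replaced by piecewise polynomials of degree less than $\beta$, with at most $N$ pieces. We claim that the optimal values $f(\mu)$ and $\tilde f(\mu)$ of any two such programs satisfy

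$$\mathbb E_\mu\|\nabla f-\nabla\tilde f\|_1\le CN^{2K}\|f-\tilde f\|_\infty .\tag{11}$$

By Helly's theorem in $\mathbb R^{K-1}$, we have $f=\max_If_I$, where $I$ ranges over sets of at most $K$ pieces and $f_I$ is the optimal value using only those pieces. The same holds for $\tilde f$.

Restrict these $O(N^K)$ functions to an axis-parallel segment of $Q$. By the Tarski–Seidenberg theorem, their pairwise differences belong to one semialgebraic family of continuous functions, parameterized by the coefficients, the endpoints of the pieces, and the segment. For any such family there is a uniform bound on the number of intervals needed to make a member monotone and of constant sign [6].

The segment therefore splits into $O(N^{2K})$ intervals on each of which $f-\tilde f$ is monotone. This bounds the total variation of $f-\tilde f$ and proves (11).

Let $f_\infty$ be the optimal value with exact data. Let $f_l$ use Taylor polynomials on intervals of length $b_l=2^{-l}b$. Then $\|f_l-f_\infty\|_\infty\le Cb_l^\beta$, and the gradients converge by Lemma 4.1. Summing (11) over $l$ gives

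$$\mathbb E_\mu\|\nabla f_0-\nabla f_\infty\|_1\le C\sum_{l\ge0}b_l^{\beta-2K}\le C\epsilon_n^{1-2K/\beta}.$$

The estimator fits piecewise polynomials to $(r,\gamma\phi(s')-\phi(s))$ as in Observation 3.1 and solves the resulting program. It returns zero off $E_0$. On $E_0$, its weights $\hat u$ are within $Cb^{-2K}\epsilon_n$ of $\nabla f_0$ in expectation, by (11).

Finally, restricting the exact constraints to the samples changes (2) by at most a constant times the largest gap between samples of one action. This is $O(\log n/n)$ in expectation. Lemma 4.1 bounds the resulting change in $u$ by $C\sqrt{\log n/n}\le C\epsilon_n$. The constant weight is handled as in Theorem 4.2. ∎

Thus, for $d=1$, $\beta\ge2$ and the worst dictionary of even size $K$, the best achievable power of $\epsilon_n$ lies between

$$\max\Big\{\frac12,\ 1-\frac{2K}\beta\Big\}\qquad\text{and}\qquad\frac12+\frac12\Big(1-\frac2\beta\Big)^{K/2}.$$

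It is close to one when $K\ll\beta$ and close to one half when $K\gg\beta$.

## 7 Conclusion

We have determined how far the convergence guarantee for LS-RALP can be strengthened when it must hold for every fixed dictionary. With fixed state-relevance weights, convergence can be unattainable. With randomized weights, local smoothing achieves the square root of the regression rate. No estimator and no admissible choice of weights guarantees a larger exponent, however smooth the model is.

These results have limits. They concern distance to the Sampled RALP solution, which is the subject of the theorem in [12]. They do not conflict with the bounds of Petrik et al. [10] on distance to $V^*$, which are linear in $\epsilon_s$ but include the approximation error. As is usual for minimax bounds, the distribution of hard MDPs in Theorem 5.1 depends on $n$, although the dictionary does not. Those MDPs hide their information in noisy rewards, and we have not proved the same bound for noiseless rewards. Our constants also depend on the dictionary, so Theorem 4.2 does not cover dictionaries that grow with the sample.

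The exact exponent for a given number of features remains open when $\beta>2$. Section 6 locates the transition at $K$ of order $\beta$ in one dimension, but leaves a gap between the two bounds.
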